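# Using Lossless Condensers for Settling the Approximability of Shortest Rule Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rule list is interpretable only if it is short. Covering algorithms find a list that fits the training data, but it may be much longer than necessary. For single-condition rules over $n$ attributes they guarantee a factor $O(n)$, whereas the known lower bound is $2^{(\log n)^{1-\varepsilon}}$. We show that the trivial guarantee is essentially optimal. Unless NP has quasi-polynomial-time algorithms, one cannot efficiently find a consistent list with $n^{1-\varepsilon}$ rules, even if $2^{(\log n)^{\varepsilon}}$ rules suffice. This remains true if the learner may return rules with polylogarithmically many conditions, a decision tree, or a sparse linear classifier. Under the Exponential Time Hypothesis, a list of length $k$ cannot even be replaced in polynomial time by one of length $2^{k^\gamma}$, for some $\gamma>0$. The proofs rest on a new gap amplification and do not use the PCP theorem.

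## 1 Introduction

Rule learning is the task of describing labeled data by if-then statements. In multi-label classification, for example, a rule may assign several topics to every article that contains certain words. Such models are chosen because people can read and check them, and this advantage is lost when the rules become too numerous.

A rule learner has to find good rules and assemble them into a theory. Rapp, Loza Mencía and Fürnkranz [18] studied the first problem and used anti-monotonicity and decomposability to find the best multi-label head for a given body. They left the second problem for further work. Its most basic form is the following question: *if a short rule list explains the data perfectly, can a reasonably short one be found efficiently?* Even for one label and one condition per rule, the known bounds are far apart. Rivest's algorithm [19] returns at most $n+1$ rules for $n$ attributes. Hancock et al. [12] excluded approximation factors of $2^{(\log n)^{1-\varepsilon}}$. This leaves room for an algorithm that turns an optimum of $k$ rules into $k^2$ rules.

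Our main contribution is to show, under the same assumption as in [12], that no such algorithm exists and that even a factor $n^{1-\varepsilon}$ is unattainable. In Section 3, we prove this gap for a game in which a player wants to visit as few states as possible. Repeating such a game multiplies the cost of a dishonest player, but also that of an honest one. The central step merges the repetitions by hashing, so that the honest player's states collapse and the dishonest player's states stay distinct. Section 4 converts games into data sets, and Section 5 derives the hardness results.

## 2 Preliminaries

Logarithms are to base 2. QP is the class of problems decidable in deterministic *quasi-polynomial* time, that is, in time $2^{(\log N)^{O(1)}}$ on inputs of length $N$. The Exponential Time Hypothesis (ETH) [13] implies that 3-SAT with $N$ variables cannot be decided in time $2^{o(N)}$. Throughout, $\varphi$ is a 3-CNF formula with $N$ variables and $O(N^3)$ clauses, and $N$ is sufficiently large.

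### 2.1 Rule lists

A data set consists of $m$ labeled examples over $n$ Boolean attributes. We identify an instance with the set of its attributes that have value 1.

A rule $\hat Y\leftarrow B$ has a head $\hat Y$, which assigns values to some labels, and a body $B$, which is a conjunction of conditions. A condition requires an attribute to be present or absent. In a *rule list*, each label takes its value from the first rule that covers the instance and mentions that label. The value is 0 if there is no such rule.

- A list has *width* $w$ if every body has at most $w$ conditions. It is *simple* if every body just requires the presence of one attribute.
- A *linear classifier* predicts 1 on an instance $X$ exactly if $\sum_{u\in X}\omega(u)>\theta$, for real weights $\omega(u)$ and a real threshold $\theta$. This includes weighted votes of single-condition rules.
- A model *uses* the attributes that occur in it or have nonzero weight. It is *consistent* if it predicts all examples correctly.

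All our data sets have a single label. The lower bounds therefore apply to multi-label learners as well, however efficiently they search for heads.

### 2.2 Lossless condensers

The gap amplification relies on one published theorem, due to Guruswami, Umans and Vadhan [11, Theorem 3.3]. Let $E$ be an irreducible polynomial of degree $L$ over $\mathbb F_q$, and let $h\ge2$ and $t\ge1$ be integers. For a polynomial $p$ of degree less than $L$ and $r\in\mathbb F_q$, put
$$H_r(p)=\big((p^{h^i}\bmod E)(r)\big)_{i=0}^{t-1}.$$
Then every set $U$ of at most $h^t$ such polynomials satisfies
$$\sum_{r\in\mathbb F_q}|H_r(U)|\ \ge\ \big(q-(L-1)(h-1)t\big)\,|U|. \tag{1}$$
We call $r$ the *seed* and need the following consequence.

**Lemma 1.** *Fix an integer $c\ge1$. For all integers $L,e\ge1$ and $0<\eta\le1/2$, there are a power of two $q\le(2Le/\eta)^{c+1}$, an integer $d$ with $e\le d\le(1+1/c)e+\log q$, and $\mathbb F_2$-linear maps $H_1,\dots,H_q:\{0,1\}^L\to\{0,1\}^d$, computable in time $q^{O(L)}$, with the following property.*

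*Let $|\mathcal X|\le2^e$, and let $p_1,\dots,p_f:\mathcal X\to\{0,1\}^L$ be arbitrary maps. Then there are a seed $r$ and a set $\mathcal X'\subseteq\mathcal X$ with $|\mathcal X'|\ge(1-f\eta)|\mathcal X|$ such that $H_r$ is injective on $p_i(\mathcal X')$ for every $i$.*

*Proof.* Put $b=\lceil\log(Le/\eta)\rceil$, $h=2^{cb}$, $q=2^{(c+1)b}$, $t=\lceil e/(cb)\rceil$ and $d=t\log q$. Read a bit string as the coefficients of a polynomial, and find $E$ by exhaustive search. The maps $H_r$ are $\mathbb F_2$-linear because $h$ and $q$ are powers of two. Since $h^t\ge2^e$ and $Lht\le\eta q$, inequality (1) shows that $|H_r(U)|$ averages at least $(1-\eta)|U|$ over $r$ whenever $|U|\le2^e$.

Fix $i$, and let $U_j$ be the set of values that $p_i$ takes at least $j$ times. In each fiber of $H_r$, select a value that $p_i$ takes most often. Discard every $x$ for which $p_i(x)$ is not selected. Exactly $\sum_{j\ge1}|H_r(U_j)|$ elements remain. On average over $r$, this is at least $(1-\eta)\sum_j|U_j|=(1-\eta)|\mathcal X|$. Summing the losses over $i$, some seed discards at most $f\eta|\mathcal X|$ elements in total. ∎

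## 3 Properties of question games

**Definition 1 (Question game).** A *game* $G$ is a finite set of *states*, one of which is the *root*. Each state has a list of *questions*. A question is a possibly empty set of states, called its *answers*. The graph that leads from each state to the answers of its questions must be acyclic.

A *solution* is a set $S$ of states that contains the root and contains an answer to every question of every state in $S$. We write $\mathrm{opt}(G)$ for the smallest size of a solution, or $\infty$ if there is none. We write $|G|$ for the number of states, and $\|G\|$ for the total number of states, questions and question-answer pairs.

**Definition 2 (Gadget).** Fix $d\ge1$. A *gadget* is a game with distinguished states, called *terminals*, that have no questions. A terminal is a pair $(z,y)$ of a *name* $z\in\{0,1\}^\mu$ and a *value* $y\in\{0,1\}^d$. It is a $(\mu,k,g)$-*gadget for* $\varphi$ if the following conditions hold:

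i) If $\varphi$ is satisfiable, there are a table $\tau:\{0,1\}^\mu\to\{0,1\}^d$ and a solution with at most $k$ states whose terminals all have the form $(z,\tau(z))$.

ii) If $\varphi$ is unsatisfiable, every solution contains $2^g$ terminals with the same name.

The aim is to make $g$ much larger than $\mu$. We start with $g=1$.

**Lemma 2.** *There is a $(\lceil\log N\rceil,O(N^3),1)$-gadget $G_0$ for $\varphi$ with $\|G_0\|=O(N^3)$.*

*Proof.* The root has one question for each clause $C$. Its answers are the states $(C,\alpha)$, where $\alpha$ assigns the variables of $C$ so as to satisfy $C$. Such a state has one question for each variable $v$ of $C$, whose only answer is the terminal $(v,\alpha(v))$. Values are padded to $d$ bits.

A satisfying assignment gives (i). If a solution has at most one terminal for each variable, these terminals define an assignment that satisfies every clause. This gives (ii). ∎

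The *repetition* $G^F$ of a gadget has one copy of $G$ for each sequence of fewer than $F$ terminals. Its root is the root of the copy for the empty sequence. A terminal of a copy extends that copy's sequence by one entry. If the extended sequence has length less than $F$, the terminal receives one question, whose only answer is the root of the corresponding copy. Otherwise it is a *final state*, which we identify with the extended sequence.

Two sequences $((z_i,y_i))_i$ and $((\tilde z_i,\tilde y_i))_i$ *conflict* if $z_i=\tilde z_i$ and $y_i\ne\tilde y_i$ for some $i$.

**Lemma 3.** *Let $G$ be a $(\mu,k,g)$-gadget for $\varphi$. Then $|G^F|\le F2^{F(\mu+d)}|G|$. If $\varphi$ is satisfiable, $G^F$ has a solution with at most $F2^{F\mu}k$ states whose final states agree with $\tau$ in all entries. Otherwise, every solution contains $2^{Fg}$ pairwise conflicting final states.*

*Proof.* There are at most $F2^{F(\mu+d)}$ copies. In the satisfiable case, use the solution from (i) in each copy whose sequence agrees with $\tau$. There are at most $F2^{F\mu}$ such copies.

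In the unsatisfiable case, a solution that contains the root of a copy restricts to a solution of that copy. It thus contains $2^g$ terminals of the copy with a common name. Choosing such terminals recursively gives a tree with $2^{Fg}$ leaves. Any two leaves conflict at the position where their paths separate. ∎

Repetition multiplies both $g$ and the total length of the names by $F$. The next lemma keeps the first effect and removes the second.

**Lemma 4 (Merging).** *Let $G$ be a $(\mu,k,g)$-gadget for $\varphi$ and let $f\ge2$. Take maps $H_r$ from Lemma 1 with output length $d$, and suppose that $L\ge2d$, $e\ge fg$ and $\mu f\eta\le1/2$. Then adding at most $(2\mu+1)q^\mu2^{f(\mu+2d)}$ states to $G^f$ yields a $(\mu\log q,\ k',\ fg-1)$-gadget for $\varphi$, where*
$$k'=f2^{f\mu}k+(2\mu+1)q^\mu2^{f\mu}.$$

*Proof.* We apply $H_r$ to strings of $2d$ bits by padding them with zeros. For $0\le j\le\mu$, *layer $j$* consists of states
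$$\big(r_1,\dots,r_j;\ (z_1,y_1),\dots,(z_f,y_f)\big),\qquad z_i\in\{0,1\}^{\mu-j},\ y_i\in\{0,1\}^d,$$
where $r_1,\dots,r_j$ are seeds. Layer 0 consists of the final states of $G^f$. The other layers contain all states of this form.

A state in layer $j<\mu$ has one question. Write $z_i=z_i'\beta_i$, where $\beta_i$ is the last bit. The answers are all *intermediate states*
$$\big(r_1,\dots,r_j;\ (z_1',p_1),\dots,(z_f',p_f)\big),\qquad p_i\in\{0,1\}^{2d},$$
in which $y_i$ is the left half of $p_i$ if $\beta_i=0$, and the right half if $\beta_i=1$. An intermediate state has one question for each seed $r$. Its only answer is
$$\big(r_1,\dots,r_j,r;\ (z_1',H_r(p_1)),\dots,(z_f',H_r(p_f))\big).$$

The new terminals are all pairs $(r_1\cdots r_\mu,\,y)$ with $y\in\{0,1\}^d$. A state in layer $\mu$ has one question. If $y_1=\dots=y_f$, its only answer is the terminal $(r_1\cdots r_\mu,\,y_1)$. Otherwise it has no answer. We have added $2\mu+1$ groups of at most $q^\mu2^{f(\mu+2d)}$ states each.

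*The satisfiable case.* Starting from the table $\tau$ of $G$, define tables on shorter and shorter names by
$$\tau_{r_1\dots r_jr}(z')=H_r\big(\tau_{r_1\dots r_j}(z'0)\ \tau_{r_1\dots r_j}(z'1)\big).$$
Extend the solution of Lemma 3 by the following states:

- all states in layers $j\ge1$ with $y_i=\tau_{r_1\dots r_j}(z_i)$ for every $i$;
- all intermediate states with $p_i=\tau_{r_1\dots r_j}(z_i'0)\,\tau_{r_1\dots r_j}(z_i'1)$ for every $i$;
- for each name $r_1\cdots r_\mu$, the terminal whose value is the single entry of $\tau_{r_1\dots r_\mu}$.

Every question is then answered. In particular, all $z_i$ are empty in layer $\mu$, so all $y_i$ are equal. Within each group, a chosen state is determined by its seeds and names. This gives the bound $k'$ and condition (i).

*The unsatisfiable case.* Let $S$ be a solution. We claim that for each $j$ there is a set $\mathcal X_j\subseteq S$ of pairwise conflicting states in layer $j$, all with the same seeds, such that
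$$(1-f\eta)^j\,2^{fg}\le|\mathcal X_j|\le2^{fg}.$$
Lemma 3 provides $\mathcal X_0$. Given $\mathcal X_j$, choose for each $x\in\mathcal X_j$ an answer in $S$, and let $p_1(x),\dots,p_f(x)$ be its strings. Apply Lemma 1 to these maps to obtain $r$ and $\mathcal X'$. For each $x\in\mathcal X'$, the successor of the chosen answer under the seed $r$ lies in $S$. Let $\mathcal X_{j+1}$ be the set of these successors.

Suppose that $x,\tilde x\in\mathcal X'$ conflict at position $i$. They have the same $z_i'$ and $\beta_i$ but different values, so $p_i(x)\ne p_i(\tilde x)$. By injectivity, $H_r(p_i(x))\ne H_r(p_i(\tilde x))$. Their successors therefore conflict at position $i$, and in particular they are distinct. This proves the claim.

It follows that $|\mathcal X_\mu|\ge(1-\mu f\eta)2^{fg}\ge2^{fg-1}$. Each state of $\mathcal X_\mu$ has an answer in $S$, so its $f$ values coincide. Since the states conflict, they lead to distinct terminals with the same name. ∎

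**Theorem 1.** *For every $\varepsilon>0$, one can construct from $\varphi$ in quasi-polynomial time a game $G$ with $s\ge N$ states and $\|G\|=s^{1+o(1)}$ such that*
$$\varphi\text{ satisfiable}\ \Rightarrow\ \mathrm{opt}(G)\le2^{(\log s)^\varepsilon},\qquad \varphi\text{ unsatisfiable}\ \Rightarrow\ \mathrm{opt}(G)\ge s^{1-\varepsilon}.$$

*Proof.* Fix integers $c,J\ge2$ with $1/c<\varepsilon$ and $3/(J+2)<\varepsilon$. Let
$$\mu_0=\lceil\log N\rceil,\qquad f=\mu_0^2,\qquad e=f^J,\qquad L=6e,\qquad \eta=1/(2f^2).$$
Lemma 1 gives $\log q=O(\log f)$ and $e\le d\le(1+1/c+o(1))e$. In particular, $2d\le L$.

Apply Lemma 4 $J$ times, starting from $G_0$. This produces $(\mu_j,k_j,g_j)$-gadgets $G_j$ with $\mu_j=\mu_0(\log q)^j$ and $g_j=fg_{j-1}-1$. For $j\le J$ and large $N$, we have $\mu_j\le f$ and $(f-1)^j\le g_j\le f^j$. The hypotheses of Lemma 4 therefore hold at every step.

Since $q^{\mu_{j-1}}=2^{\mu_j}\le2^f$ and $J$ is constant, we obtain $k_J\le2^{O(f^2)}$ and $|G_J|\le2^{O(fe)}$.

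Now let $G=G_J^F$ with $F=f^2$. It has at least $2^{Fd}$ final states. Together with Lemma 3, this gives
$$f^{J+2}\le\log s\le f^2d+f^3+O(fe)\le(1+1/c+o(1))f^{J+2}.$$
Every state has at most $2^f$ questions, and every question has at most $2^{fd}$ answers. Hence $\|G\|\le s\,2^{O(fe)}=s^{1+o(1)}$. The construction takes time $2^{O(f^{J+2})}$, which is quasi-polynomial in $N$.

If $\varphi$ is satisfiable, Lemma 3 gives $\log\mathrm{opt}(G)=O(f^3)$, which is at most $(\log s)^\varepsilon$. Otherwise, it gives
$$\log\mathrm{opt}(G)\ge f^2(f-1)^J=(1-o(1))f^{J+2}\ge(1-\varepsilon)\log s.\qquad∎$$

In Lemma 4, the names grow with every merge. If the reduction may take subexponential time, this growth can be avoided by hashing the rows and the columns of a matrix in turn.

**Theorem 2.** *Let $0<\varepsilon<1/2$. One can construct from $\varphi$ in time $2^{o(N)}$ a game $G$ with $\log|G|=\Theta(N^{1-\varepsilon/2})$ such that $\mathrm{opt}(G)\le N^{O(1)}$ if $\varphi$ is satisfiable, and $\log\mathrm{opt}(G)=\Omega(N^{(1-\varepsilon)/2})$ otherwise.*

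*Proof.* After padding, $N=D^2$. Arrange the variables in a $D\times D$ matrix $X$. Put $X_j=X$ for even $j$ and $X_j=X^\top$ for odd $j$. Apply Lemma 1 with $c=1$, $L=D$, $e=\lfloor D^{1-\varepsilon}\rfloor$ and $\eta=1/(12e)$. Then $q=N^{O(1)}$ and $d+1\le3e$. We regard each $H_r$ as a $d\times D$ matrix over $\mathbb F_2$.

The *main states* are all triples $(j,r,Y)$ with $0\le j\le e$, a seed $r$, and $Y\in\mathbb F_2^{d\times D}$. The root has one question, whose answers are all states $(0,1,Y)$. Main states with $j=e$ have no questions. Every other main state is the root of its own copy of $G_0$.

A terminal $(v,b)$ of this copy receives one question. If $v$ is the entry $(i,i')$ of $X_j$, the answers are all *row states* $(j,r,Y,i,x)$ with $x\in\mathbb F_2^D$ and $x_{i'}=b$. A row state has one question for each seed $r'$. Its answers are the main states $(j+1,r',Y')$ that satisfy
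$$H_rY'^{\top}=YH_{r'}^{\top}\qquad\text{and}\qquad(\text{column }i\text{ of }Y')=H_{r'}x. \tag{2}$$
There are at least $2^{dD}$ states, and the game can be constructed in time $2^{O(eD)}$. This gives the size and time bounds.

*The satisfiable case.* Fill $X$ with a satisfying assignment. Take the root, the main states with $Y=H_rX_j$, the solution of Lemma 2 in their copies of $G_0$, and their row states in which $x$ is row $i$ of $X_j$. The matrix $Y'=H_{r'}X_j^\top$ satisfies (2). This is therefore a solution, and it has $N^{O(1)}$ states.

*The unsatisfiable case.* Suppose that a solution contains $K\le2^j$ main states $(j,r,Y)$ with the same $j<e$ and the same $r$. By Lemma 2, each of them leads to two row states in the solution with the same $i$ and different $x$. Apply Lemma 1 to these $2K$ row states, where the $d+1$ maps return the rows of $Y$ and the vector $x$. It gives a seed $r'$ and retains at least $3K/2$ states. For each retained state, choose an answer $Y'$ to the question $r'$ within the solution.

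Suppose that two retained states have the same $Y'$. By the first equation in (2), corresponding rows of their matrices $Y$ have the same image under $H_{r'}$. By injectivity, the matrices are equal. The two states thus stem from the same main state and have the same $i$. The second equation and injectivity now show that they have the same $x$, so they coincide.

We obtain between $3K/2$ and $2K$ main states $(j+1,r',Y')$. Starting from $K=1$, induction gives $\mathrm{opt}(G)\ge(3/2)^e$. ∎

## 4 Algorithms for turning games into data sets

Let $G$ be a game with $s$ states and root $\rho$. We order the states so that the answers to the questions of a state come before that state. Both data sets below can be computed in time polynomial in $\|G\|$ and the stated bound on the number of examples.

**Lemma 5.** *For every $w\ge1$, there is a data set with $2(w+1)s$ attributes and at most $(w+2)\big(2(w+1)^2\|G\|+1\big)^w$ examples with the following properties. A solution of size $k$ yields a consistent simple list with $2(w+1)k$ rules. Every consistent list of width $w$ uses at least $\mathrm{opt}(G)$ attributes.*

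*Proof.* Each state $a$ has attributes $a_j^+$ and $a_j^-$ for $0\le j\le w$. For all states $a$, indices $i,j$ and questions $Q$ of $a$, we define

- the *negative blocks* $\{a_i^-\}$ and $\{a_i^+,a_j^-\}$;
- the *positive blocks* $\{a_i^+\}$ and $\{a_i^-\}\cup\{b_j^+:b\in Q\}$.

The examples with label 0 are all unions of at most $w$ negative blocks, including the empty union. The examples with label 1 are all unions of a set $\{\rho_j^+\}$ with at most $w$ positive blocks.

*From solutions to lists.* Go through the states $a$ of a solution $S$ in order. For each, list all rules $0\leftarrow a_j^-$ and then all rules $1\leftarrow a_j^+$.

A negative example that contains $a_i^+$ with $a\in S$ also contains some $a_j^-$, whose rule comes earlier. It is therefore predicted 0. A positive example is covered by some rule, because $\rho\in S$. If it contains $a_i^-$ with $a\in S$, it also contains $b_j^+$ for an answer $b\in S$, whose rule comes earlier. It is therefore predicted 1.

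*From lists to solutions.* Consider a consistent list of width $w$, and append the default rule, which has an empty body and predicts 0. Let $U$ be the set of states with an attribute in the list. Recursively, call a state *lost* if it is not in $U$ or has a question all of whose answers are lost. If $\rho$ is not lost, the states that are not lost form a solution inside $U$, and we are done.

Suppose that $\rho$ is lost. Let $\mathcal E$ be the set of examples that contain only attributes of lost states. It includes the empty example. Take the first rule that covers a member of $\mathcal E$. This rule determines the prediction for every member of $\mathcal E$ that it covers. Each attribute that it requires belongs to a lost state in $U$ and is not forbidden by it. As it forbids at most $w$ attributes, some index $j$ occurs in no forbidden attribute.

For each required attribute we choose one block of each sign:

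- For $a_i^+$, choose the negative block $\{a_i^+,a_j^-\}$ and the positive block $\{a_i^+\}$.
- For $a_i^-$, choose the negative block $\{a_i^-\}$ and the positive block $\{a_i^-\}\cup\{b_j^+:b\in Q\}$. Here $Q$ is a question of $a$ with only lost answers, which exists because $a$ is lost and lies in $U$.

The union of the chosen negative blocks is a negative example. The union of the chosen positive blocks with $\{\rho_j^+\}$ is a positive example. Both lie in $\mathcal E$ and are covered by the rule, which contradicts consistency. ∎

**Lemma 6.** *There is a data set with $\Theta(s\log s)$ attributes and $O(\|G\|\log s)$ examples with the following properties. A solution of size $k$ yields a consistent simple list with $O(k\log s)$ rules. Every consistent linear classifier uses at least $\mathrm{opt}(G)$ attributes.*

*Proof.* Let $\ell$ be the least odd integer with $2^{\ell-1}\ge3s$. Each state $a$ has attributes $a_0$ and $a_i,a_i'$ for $1\le i\le\ell$. There are eight further attributes $u_0,\dots,u_7$. The examples are as follows.

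- **Start examples.** The sets $\emptyset$, $\{u_0,u_1\}$ and $\{u_2,\dots,u_7\}$ are negative. The sets $\{u_0\}$, $\{u_0,u_7,\rho_0\}$ and $\{u_1,u_j\}$ for $2\le j\le6$ are positive.
- **Chain examples.** For each state $a$, the sets $\{a_0,a_1\}$ and $\{a_0,a_1'\}$ are negative. For $1\le i<\ell$ and $v\in\{a_{i+1},a_{i+1}'\}$, we include the positive example $\{u_0,a_i,a_i',v\}$ if $i$ is odd, and the negative example $\{a_i,a_i',v\}$ if $i$ is even.
- **Question examples.** For each question $Q$ of $a$, the set $\{u_0,a_\ell\}\cup\{b_0:b\in Q\}$ is positive.

*From solutions to lists.* Go through the states of a solution $S$ in order. For each, list rules for its attributes by decreasing index, predicting 1 for even and 0 for odd indices. Then append $0\leftarrow u_7$, the rules $1\leftarrow u_j$ for $2\le j\le6$, the rule $0\leftarrow u_1$, and finally $1\leftarrow u_0$.

The start examples are classified correctly by inspection. A chain example of a state in $S$ is decided by its attribute of highest index, and any other chain example by the presence of $u_0$. A question example is covered by $1\leftarrow u_0$. The only rule with head 0 that can cover it is $0\leftarrow a_\ell$. If that rule is in the list, it is preceded by $1\leftarrow b_0$ for some $b\in Q\cap S$.

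*From classifiers to solutions.* The examples $\emptyset$ and $\{u_0\}$ give $0\le\theta<\omega(u_0)$. Rescale so that $\omega(u_0)=1$. The other start examples then give, in turn,
$$\omega(u_1)\le\theta-1,\qquad\omega(u_j)>1\ \ (2\le j\le6),\qquad\omega(u_7)<-4,\qquad\omega(\rho_0)>3.$$
Thus $S=\{a:\omega(a_0)\ge3\}$ contains the root. We show that it is a solution.

The weights in a negative example sum to less than 1. The weights in a positive example, apart from that of $u_0$, sum to more than $-1$. For $a\in S$, induction along the chain examples therefore gives
$$(-1)^i\omega(a_i)\ge2^{i-1}+1\quad\text{and}\quad(-1)^i\omega(a_i')\ge2^{i-1}+1\qquad(1\le i\le\ell).$$
As $\ell$ is odd, every question $Q$ of $a$ satisfies $\sum_{b\in Q}\omega(b_0)>2^{\ell-1}\ge3s$. Hence $Q$ has an answer in $S$. ∎

## 5 Consequences for rule learning

**Theorem 3.** *Let $\varepsilon>0$ and assume $\mathrm{NP}\not\subseteq\mathrm{QP}$. No quasi-polynomial-time algorithm distinguishes between data sets with $n$ attributes for which*

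- *some consistent simple list has at most $2^{(\log n)^\varepsilon}$ rules, and those for which*
- *every consistent model uses at least $n^{1-\varepsilon}$ attributes.*

*This holds for each of the following classes of models:*

a) *lists of any constant width $w$, even if $m\le n^{w+\varepsilon}$;*

b) *linear classifiers, even if $m\le n^{1+\varepsilon}$;*

c) *lists of width $(\log n)^A$ for any constant $A\ge1$, with $m$ quasi-polynomial in $n$.*

*Proof.* Apply Theorem 1 with $\varepsilon/2$. Then apply Lemma 5 for (a), Lemma 6 for (b), and Lemma 5 with $w=\lceil(\log s)^{A+1}\rceil$ for (c). In each case $s\le n\le s(\log s)^{O(1)}$, and the bound on $m$ follows from $\|G\|=s^{1+o(1)}$.

If $\varphi$ is satisfiable, there is a consistent simple list with at most $2^{(\log s)^{\varepsilon/2}}(\log s)^{O(1)}\le2^{(\log n)^\varepsilon}$ rules. Otherwise, every consistent model uses at least $s^{1-\varepsilon/2}\ge n^{1-\varepsilon}$ attributes. A distinguishing algorithm would thus decide 3-SAT in quasi-polynomial time. ∎

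**Theorem 4.** *Let $0<\varepsilon<1/2$ and assume ETH. For the classes (a) and (b), no polynomial-time algorithm distinguishes data sets with a consistent simple list of $(\log n)^{O(1)}$ rules from those for which every consistent model uses at least $2^{(\log n)^{1/2-\varepsilon}}$ attributes.*

*Proof.* Combine Theorem 2 with Lemma 5 or Lemma 6. The reduction takes time $2^{o(N)}$, and $\log n=\Theta(N^{1-\varepsilon/2})$. In the satisfiable case, the list has $N^{O(1)}=(\log n)^{O(1)}$ rules. The unsatisfiable case follows from $(1-\varepsilon)/2>(1-\varepsilon/2)(1/2-\varepsilon)$. ∎

A learner with a guarantee on the size of its output can be used as a distinguisher: run it within its time bound and check the model it returns. A list of width $w$ that uses $K$ attributes has at least $K/w$ rules. Theorem 4 therefore excludes, for some $\gamma>0$, polynomial-time learners that return $2^{k^\gamma}$ rules of constant width when $k$ rules suffice, for all large $k$. Theorem 3 gives the following.

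**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{QP}$ and let $\varepsilon>0$. None of the following is possible in quasi-polynomial time:*

i) *approximating the shortest consistent list of constant width, or the sparsest consistent linear classifier, within a factor $n^{1-\varepsilon}$;*

ii) *finding a consistent list of width 1 with $2^{(\log k)^{O(1)}}n^\alpha m^\beta$ rules whenever one with $k$ rules exists, for constants $\alpha,\beta\ge0$ with $\alpha+\beta<1$;*

iii) *finding a consistent decision tree with fewer than $n^{1-\varepsilon}$ leaves whenever a consistent simple list with $2^{(\log n)^\varepsilon}$ rules exists.*

*Proof.* Parts (i) and (ii) follow from Theorem 3(a) and (b) with a sufficiently small parameter. For (iii), a tree with fewer than $n^{1-\varepsilon}$ leaves uses fewer than $n^{1-\varepsilon}$ attributes. A tree with at most $n$ leaves is equivalent to a list of width $\log n$ on the same attributes [5], so Theorem 3(c) applies. ∎

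For lists of width 1, parts (i) and (ii) are tight in the exponents, because Rivest's algorithm returns at most $\min(n+1,m)$ rules. The games also determine the approximability of a classical problem outside rule learning.

**Corollary 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{QP}$ and let $\varepsilon>0$. The minimum number of true inputs needed to satisfy a monotone circuit of size $n$ cannot be approximated within $n^{1-\varepsilon}$ in quasi-polynomial time.*

*Proof.* Give each state $a$ an input $x_a$ and a gate $g_a=x_a\wedge\bigwedge_Q\bigvee_{b\in Q}g_b$, where $Q$ ranges over the questions of $a$. The output is $g_\rho$, and the size is $O(\|G\|)$. Setting the inputs of a solution to true satisfies the circuit. Conversely, under a satisfying assignment, the states with a true gate form a solution and have true inputs. Now apply Theorem 1. ∎

## 6 Related work

The closest earlier work is that of Hancock et al. [12]. Assuming $\mathrm{NP}\not\subseteq\mathrm{QP}$, they excluded factors $2^{(\log n)^{1-\varepsilon}}$ for lists of bounded width and for decision trees. For lists with unrestricted bodies, they excluded a factor $n^\delta$ for some $\delta>0$ unless $\mathrm P=\mathrm{NP}$. Amaldi and Kann [2] obtained the factor $2^{(\log n)^{1-\varepsilon}}$ for sparse solutions of linear systems and discussed linear classifiers. Later lower bounds concern decision trees [15] and monotone circuits [7]. For finite automata, Pitt and Warmuth [17] excluded every polynomial in the optimum.

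On the algorithmic side, Dhagat and Hellerstein [9] find lists of length $(k\log m)^{O(j)}$ if the predictions of the target alternate $j\ge1$ times. Theorem 4 shows that, without a bound on $j$, a dependence exponential in a power of $k$ is unavoidable. Exact methods use branch-and-bound or SAT solvers [3, 22]. Corollary 1(ii) limits Occam algorithms [6] that output lists. It does not concern attribute-efficient learning with arbitrary hypotheses, as studied in [14].

Question games are AND/OR graphs with a cost on each state. Their connection to monotone satisfying assignments and proof length goes back to Alekhnovich et al. [1]. The hardness factors of [1] and of Dinur and Safra [10] are $n^{o(1)}$. Polynomial factors were known under a conjecture on planted dense subgraphs [8].

Several ingredients of our construction have precedents. Lemma 2 is the usual clause-variable game. Barto and Kozik [4] measure soundness by list sizes without the PCP theorem. Hashing along a tree with one seed per level is due to Wegman and Carter [21], and choosing the seed after the player has committed follows the sum-check protocol [16]. Umans [20] and Zuckerman [23] amplify gaps with dispersers. To our knowledge, using lossless condensers to merge repeated games, as in Lemma 4 and Theorem 2, is new.

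## 7 Conclusions

We have shown that the approximability of the shortest consistent list of single-condition rules is $n^{1-o(1)}$, unless $\mathrm{NP}\subseteq\mathrm{QP}$. Short conjunctions, trees and weighted votes do not avoid the lower bound. The obstacle lies in combining rules: in our instances there is one label, and for width 1 all candidate rules can be enumerated.

The results are worst-case statements about exact consistency. They do not cover a constant training error or bodies of unbounded length. It also remains open whether the assumption of Theorem 3 can be weakened to $\mathrm P\ne\mathrm{NP}$.
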